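# Optimal Precision Matrix Estimation for Multiple Count Vectors at Any Sequencing Depth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cross-domain microbial networks are inferred from several vectors of sequencing counts. Available guarantees require accurately measured compositions, and they contain an identification error that does not decrease with the sample size. We determine what can be learned from the counts themselves under the logistic-normal multinomial model. Suppose that the precision matrix of the $p$ latent log-abundances has at most $s$ nonzero entries per column and eigenvalues in $[1/r,r]$, and that the smallest domain has $p_d$ taxa. We prove a sharp transition at $s/p_d=(r+1/r)^{-2}$. Above it, identifiability fails. Below it, $n$ samples give squared Frobenius error of order $s\log p/(n\lambda^2)$ per taxon, where $\lambda\le1$ bounds the expected reads per taxon from below. This rate holds down to two reads per domain, and a lower bound matches it with $\log(ep/s)$ in place of $\log p$. Within a constant factor of the threshold, the rate is attained for any number of domains by solving polynomially many convex problems. The main tool is an entrywise inversion of the logistic-normal moment map with dimension-free constants.

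*Key words and phrases:* Compositional data, logistic-normal multinomial model, minimax rate, phase transition, sequencing depth.

## 1. Introduction

Microbiome studies often sequence bacteria and fungi separately and then seek the conditional dependence network of their absolute abundances. Three obstacles stand between the data and this network: (i) the total abundance of each domain is lost; (ii) the remaining proportions are seen only through counts, many of them zero; and (iii) taxa may outnumber samples. The basic questions are when the network can be recovered at all, and how many samples and reads this takes.

For one exactly observed composition, methods include SPIEC-EASI (Kurtz et al., 2015) and gCoda (Fang et al., 2017). Cao, Lin and Li (2019) introduced approximate identifiability for the covariance matrix, and Zhang, Wang and Lin (2025) developed it for the precision matrix. The latter bound has an identification term, which its authors regard as unavoidable. Sparse plus low-rank theory gives sufficient conditions for exact identification (Chandrasekaran et al., 2011), but does not locate the boundary in this model.

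For several compositions, Fang (2023) proposed a penalized likelihood. Zhang, Fang and Hu (2026), whose work is our starting point, proved the entrywise rate
$$M_p\{(\log p/n)^{1/2}+M_p\sqrt p/p_d\}$$
for their estimator Amcoda, where $M_p$ bounds the matrix $\ell_1$-norm. The second term persists as $n\to\infty$. Their theory assumes exact compositions, and their simulations show accuracy declining as zero counts become more common.

Counts are naturally described by the logistic-normal multinomial model (Xia et al., 2013), which Tian et al. (2023) use to fit log-ratio networks. Zhang, Wang and Lin (2025) treat counts by plugging in estimated compositions. With few reads per taxon, however, individual compositions cannot be estimated accurately. Moment methods avoid this step in the Poisson log-normal model, whose moments are explicit (Xiao et al., 2022). Under multinomial sampling, each moment involves a random normalizing sum and has no closed form.

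This paper gives three results for the multinomial model.

1. The log-ratio covariance matrix can be estimated entrywise at the optimal rate at every depth, assuming only bounded variances.
2. The sparse precision matrix has an exact identification threshold, and recovery is stable all the way up to it.
3. Below the threshold, we find the minimax rate jointly in sample size, sparsity and depth. One expected read per taxon already gives the rate available from absolute abundances.

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appended Supplementary Material.

## 2. Methods

### 2.1 Preliminaries

For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the entrywise maximum, maximum column sum, spectral and Frobenius norms. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\circ$ for the entrywise product. The $j$th coordinate vector is $e_j$. The positive constants $c$ and $C$ may change from line to line.

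The taxa $1,\dots,p$ are partitioned into domains $I_1,\dots,I_d$ of sizes $p_1\ge\dots\ge p_d\ge2$. The log-abundances and compositions are
$$Y\sim N(\mu,\Sigma_0),\qquad X_j=\frac{e^{Y_j}}{\sum_{k\in I_i}e^{Y_k}}\quad(j\in I_i).$$
Given $Y$, the count vectors $(Z_j)_{j\in I_i}$ are independent multinomials with $N_i$ reads and probabilities $(X_j)_{j\in I_i}$. We observe $n$ independent copies of $Z$. Samples with more reads can be subsampled to these depths.

Let $P$ be the orthogonal projection onto the vectors that are constant on each domain. Put $G=I-P$, $\Sigma_c=G\Sigma_0G$ and $\Omega_0=\Sigma_0^{-1}$. The law of $X$ is determined by $(G\mu,\Sigma_c)$. For $r>1$, define
$$\mathcal U(s,r)=\{\Omega=\Omega^\top:\ r^{-1}I\preceq\Omega\preceq rI,\ \text{each column has at most }s\text{ nonzero entries}\}.$$
This is the exactly sparse class of Zhang, Fang and Hu (2026), without their $\ell_1$ constraint.

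For $j\in I_i$ and any $k$, set
$$w_j=\frac{Ee^{Y_j}}{\sum_{l\in I_i}Ee^{Y_l}},\qquad \pi_j=EX_j,\qquad q_{jk}=E(X_jX_k).$$
Let $X^{(i)}$ and $\pi^{(i)}$ denote $X$ and $\pi$ with the coordinates outside $I_i$ set to zero.

**Proposition 1.** *Let $Y$ be normal with covariance $\Sigma\succeq0$ and variances at most $v$. The following hold with constants depending only on $v$.*

*(a) For $m\le4$ and any indices, $c\le E(X_{j_1}\cdots X_{j_m})/(w_{j_1}\cdots w_{j_m})\le C$. Hence the same holds with $\pi$ in place of $w$.*

*(b) Every positive vector $\pi$ that sums to one on each domain equals $EX$ for exactly one value of $G\mu$. This value minimizes the convex function $\sum_iE\log\sum_{j\in I_i}e^{Y_j}-\pi^\top\mu$. Denote the resulting second moments by $q_{jk}(\pi,\Sigma)$.*

*(c) If $\max_j|\log(\pi'_j/\pi_j)|\le\epsilon\le1$, then $|\log\{q_{jk}(\pi',\Sigma)/q_{jk}(\pi,\Sigma)\}|\le C\epsilon$.*

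To invert $\Sigma\mapsto q(\pi,\Sigma)$, we work on the convex set
$$\mathcal K(\pi,v)=\{\Sigma\succeq0:\ \max_j\sigma_{jj}\le v,\ \Sigma\pi^{(i)}=0\text{ for all }i\}.$$
We examine blocks, rows and entries in a particular order. A *probe* is one of the following weight matrices $\tau$.

| Level | $\tau$ | Part examined |
|---|---|---|
| 1 | $\pi^{(i)}\pi^{(i)\top}$ | within-domain block |
| 2 | $e_j\pi^{(i)\top}$, $j\in I_i$ | within-domain row |
| 3 | $\pi^{(i)}\pi^{(i')\top}$, $i\ne i'$ | cross-domain block |
| 4 | $e_j\pi^{(i')\top}$, $j\notin I_{i'}$ | cross-domain row |
| 5 | $e_je_k^\top$ | single entry |

Write $\langle A,B\rangle_\tau=\sum_{j,k}\tau_{jk}A_{jk}B_{jk}$ and $\|A\|_\tau^2=\langle A,A\rangle_\tau$.

**Proposition 2.** *Let $\Sigma,\Sigma'\in\mathcal K(\pi,v)$, and put*
$$B=\Sigma-\Sigma',\qquad H_{jk}=\frac{q_{jk}(\pi,\Sigma)-q_{jk}(\pi,\Sigma')}{\pi_j\pi_k}.$$
*Let $\beta_l$ be the maximum of $\|B\|_\tau$ over probes of level at most $l$, with $\beta_0=0$. There is $L\ge1$, depending only on $v$, such that every probe of level $l$ satisfies*
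$$\|H\|_\tau\le L(\|B\|_\tau+\beta_{l-1}),\tag{2.1}$$
$$\langle B,H\rangle_\tau\ge L^{-1}\|B\|_\tau^2-L\beta_{l-1}\|B\|_\tau.\tag{2.2}$$

Thus the moment map is strongly monotone at each level, up to errors from earlier levels. Level 1 rests on the matrix-weighted Brascamp–Lieb inequality of Cordero-Erausquin (2019), which builds on Raufi (2013). A qualitative relative of this level is known for Ising spin glasses, where the expected log-partition function is concave in the covariance (Chen, Ho and Issa, 2026; see also Auffinger and Chen, 2016).

### 2.2 Estimation of the precision matrix from multiple count vectors

Fix a confidence exponent $\theta>0$, a tolerance $\eta>0$ and a constant $\Lambda>1$.

**Step 1 (moments).** An unbiased estimator of $q_{jk}$ from one sample is
$$T_{jk}=\frac{Z_j(Z_k-1_{\{j=k\}})}{N_i(N_{i'}-1_{\{i=i'\}})},\qquad j\in I_i,\ k\in I_{i'}.$$
Let $\hat q_{jk}$ be its median of means over $\lceil8(\theta+2)\log p\rceil$ groups of equal size (see Lugosi and Mendelson, 2019). Put $\hat\pi_j=\sum_{k\in I_i}\hat q_{jk}/\sum_{k,l\in I_i}\hat q_{kl}$.

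**Step 2 (covariance).** Start from $\Sigma=0$ and repeat the following. Compute
$$\widehat H_{jk}=\{q_{jk}(\hat\pi,\Sigma)-\hat q_{jk}\}/(\hat\pi_j\hat\pi_k),$$
allowing a numerical error of $\eta/2$ in each entry. A probe of level $l$ *fails* if $\|\widehat H\|_\tau>\Lambda^l\eta$.

- If no probe fails, return $\widehat\Sigma_c=G\Sigma G$.
- Otherwise, take a failing probe $\tau$ of lowest level. Replace $\Sigma$ by the Frobenius projection of $\Sigma-\Lambda^{-1}\tau\circ\widehat H$ onto $\mathcal K(\hat\pi,4r)$.

We set $\widehat\Sigma_c=0$ if some $\hat q_{jk}$ is zero or if more than $16r^2p^2/\eta^2$ updates are needed.

This step adapts the relaxation method of Motzkin and Schoenberg (1954). Each update involves the convex problem in Proposition 1(b) and one semidefinite projection. The moments have bounded integrands and are needed only approximately, so Monte Carlo evaluation suffices.

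**Step 3 (precision matrix).** We consider two estimators. The first is
$$\widetilde\Omega\in\arg\min_{\Omega\in\mathcal U(s,r)}\|G\Omega^{-1}G-\widehat\Sigma_c\|_{\max}.\tag{2.3}$$
The second uses hard thresholding at an enlarged sparsity level, as in Jain, Tewari and Kar (2014). Put $\kappa=r^{-8}/10$ and $s'=s+\lceil64s/\kappa^2\rceil$. Let $\mathcal H$ keep the $s'$ entries of largest magnitude in each column. Starting from $\Theta^0=I$, let $\Omega^k$ be the Frobenius projection of $\Theta^k$ onto the symmetric matrices with spectrum in $[1/r,r]$, and set
$$\Theta^{k+1}=\mathcal H\Big[\Omega^k-\frac1{8r^6}\big\{\widehat\Sigma_c-G(\Omega^k)^{-1}G\big\}\Big].\tag{2.4}$$

## 3. Theoretical properties

We need one condition on the sequencing depth.

**Condition 1.** For some $\lambda\in(0,1]$, we have $N_i\ge2$ and $N_iw_j\ge\lambda$ for all $i$ and all $j\in I_i$.

By Proposition 1(a), $N_iw_j$ is comparable to $EZ_j$. The value $\lambda$ may tend to zero, so almost all counts may vanish. Two reads are necessary: by Proposition 1(b), the law of a single read is compatible with every within-domain covariance. Define
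$$\varepsilon_n=\frac1\lambda\sqrt{\frac{\log p}{n}}.$$

**Theorem 1.** *There are constants $\Lambda,\eta_1,c,C$, depending only on $(r,\theta)$, with the following property. Suppose that Condition 1 holds, that the variances of $Y$ are at most $r$, and that $\varepsilon_n\le c$. Take $\eta=\eta_1\varepsilon_n$. With probability at least $1-p^{-\theta}$, Step 2 stops within $Cnp^2$ updates and*
$$\|\widehat\Sigma_c-\Sigma_c\|_{\max}\le C\varepsilon_n.$$

No sparsity or eigenvalue condition is imposed here. In particular, the normalizing sums need not concentrate. The next theorem determines when $\Sigma_c$ yields $\Omega_0$.

**Theorem 2.** *Let $\rho_*=(r+1/r)^{-2}$.*

*(a) If $s\le\rho_*p_d$, the map $\Omega\mapsto G\Omega^{-1}G$ is injective on $\mathcal U(s,r)$.*

*(b) For each $\rho<\rho_*$ there is $C=C(d,r,\rho)$ such that, whenever $s\le\rho p_d$ and $\Omega,\Omega'\in\mathcal U(s,r)$,*
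$$\|\Omega-\Omega'\|_F\le C\sqrt{sp}\,\|G(\Omega^{-1}-\Omega'^{-1})G\|_{\max}.$$

*(c) For each $\rho>\rho_*$ there are $m_0,c>0$, depending only on $(r,\rho)$, such that the following holds when $p_d\ge m_0$ and $s\ge\rho p_d$. The class $\mathcal U(s,r)$ contains $\Omega,\Omega'$ with different graphs, $\|\Omega-\Omega'\|_2\ge c$ and $G\Omega^{-1}G=G\Omega'^{-1}G$.*

The threshold depends on the domains only through the smallest one. With a common mean, the two matrices in (c) give the same law of $X$, so no number of samples or reads can separate them. Below the threshold we have the following rates.

**Theorem 3.** *Assume the conditions of Theorem 1 and $\Omega_0\in\mathcal U(s,r)$. With probability at least $1-p^{-\theta}$,*
$$\frac1p\|\widehat\Omega-\Omega_0\|_F^2\le C\,\frac{s\log p}{n\lambda^2}\tag{3.1}$$
*in each of these cases.*

*(a) $s\le\rho p_d$ with $\rho<\rho_*$, and $\widehat\Omega=\widetilde\Omega$. Here $C=C(d,r,\rho,\theta)$.*

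*(b) $s'\le\kappa p_d/2$, and $\widehat\Omega=\Omega^k$ with $k\ge(4/\kappa)\log n$. Here $C=C(r,\theta)$, uniformly in $d$.*

The condition in (b) holds when $s\le c(r)p_d$. Bound (3.1) has no identification term, so under exact sparsity that term can be removed even when only counts are available. An $\ell_1$ bound gives support recovery as well.

**Corollary 1.** *Assume the conditions of Theorem 1, $\Omega_0\in\mathcal U(s,r)$, $\|\Omega_0\|_1\le M$ and $p_d\ge64r^6s^2M^2$. Add the constraint $\|\Omega\|_1\le M$ to (2.3). With probability at least $1-p^{-\theta}$,*
$$\|\widetilde\Omega-\Omega_0\|_1\le CsM\varepsilon_n,\qquad\|\widetilde\Omega-\Omega_0\|_{\max}\le CM^2\varepsilon_n,$$
*where $C=C(r,\theta)$. On this event, thresholding at $CM^2\varepsilon_n$ recovers all signs of $\Omega_0$ if its nonzero entries exceed $2CM^2\varepsilon_n$ in magnitude.*

The last theorem applies to all estimators, including those based on the full likelihood. Its restriction $\lambda\le N_i/p_i$ is needed for Condition 1 to be satisfiable.

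**Theorem 4.** *Let $p\ge90$, $2\le s\le p$, $N_i\ge2$ and $\lambda\le\min(1,\min_iN_i/p_i)$. Put $\delta_n=\lambda^{-1}\{\log(ep/s)/n\}^{1/2}$, and assume $s\delta_n\le1$. For every estimator $\widehat\Omega$ there is a pair $(\mu,\Omega_0)$ satisfying Condition 1, with $\Omega_0\in\mathcal U(s,r)$ and $\|\Omega_0\|_1\le2$, such that with probability at least $1/3$,*
$$\frac1p\|\widehat\Omega-\Omega_0\|_F^2\ge cs\delta_n^2,\qquad\|\widehat\Omega-\Omega_0\|_1\ge cs\delta_n,\qquad\|\widehat\Omega-\Omega_0\|_{\max}\ge c\delta_n.$$
*Here $c=c(r)$. If $s=2$ and $p_d\ge26$, the corresponding statement holds for estimators of $\Sigma_c$, with $\|\widehat\Sigma_c-\Sigma_c\|_{\max}\ge c\varepsilon_n$.*

Under these conditions Theorem 1 is rate optimal. When $s\le p^{1-\alpha}$ for a fixed $\alpha>0$, so is Theorem 3, and so is Corollary 1 for bounded $M\ge2$.

At $\lambda=1$, (3.1) is the rate for directly observed $Y$ (Cai, Liu and Zhou, 2016). For domains of comparable size with comparable abundances and common depth $N$, the rate is proportional to $n^{-1}\max(1,p_d/N)^2$. A fixed budget of $nN$ reads is therefore best spent, in order of magnitude, at one read per taxon.

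## 4. Conclusion

The two losses of information in sequencing data have different effects. Losing the domain totals costs nothing in rate below $s/p_d=(r+1/r)^{-2}$, apart from a possible logarithm for nearly dense graphs, and it destroys identifiability above that value. Finite depth multiplies the required sample size by $\lambda^{-2}$.

The results assume normal log-abundances and exact sparsity, and the tuning uses $(r,s,\lambda)$. The constants are conservative, and we have not studied numerical performance. Close to the threshold we use the nonconvex problem (2.3), whose error constant is not explicit and may depend on $d$. We do not know whether an efficient algorithm reaches the threshold itself.

## Supplementary Material

### S1. Proof of Proposition 1

(a) Put $\zeta_j=Y_j-\log Ee^{Y_j}$. Then $X_j/w_j=e^{\zeta_j}/\sum_{k\in I_i}w_ke^{\zeta_k}$. By Jensen's inequality,
$$\log(X_j/w_j)\le\zeta_j-\sum_{k\in I_i}w_k\zeta_k,\qquad E\log(X_j/w_j)\ge-v/2.$$
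The upper bound is normal with mean at most $v/2$ and variance at most $4v$. Hölder's inequality now bounds the product moment from above, and Jensen's inequality bounds it from below.

(b) Let $V_i=\operatorname{diag}(X^{(i)})-X^{(i)}X^{(i)\top}$. The objective has gradient $EX-\pi$. Its Hessian $\sum_iEV_i$ is positive definite on the range of $G$. It is coercive there, being at least $\sum_i(\max_{j\in I_i}\mu_j-\pi^{(i)\top}\mu)$. So the minimizer exists and is unique. By the implicit function theorem, it varies smoothly along segments in $(\pi,\Sigma)$.

We next record a differentiation formula. Let the mean and covariance move with velocities $\dot\mu$ and $B$. For $j\in I_i$, put
$$a=\dot\mu+\tfrac12\operatorname{diag}B,\qquad h_i=a-BX^{(i)},\qquad\xi_j=e_j-X^{(i)},\qquad\ell_j=\xi_j^\top h_i.$$
Gaussian interpolation gives $\frac d{dt}Ef=E\{\dot\mu^\top\nabla f+\frac12\operatorname{tr}(B\nabla^2f)\}$. Since $\nabla X_j=X_j\xi_j=V_ie_j$ and $\nabla^2X_j=X_j(\xi_j\xi_j^\top-V_i)$, we obtain
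$$\frac d{dt}E\prod_uX_{j_u}=E\Big[\prod_uX_{j_u}\Big(\sum_u\ell_{j_u}+\sum_{u<u'}\xi_{j_u}^\top B\xi_{j_{u'}}\Big)\Big].\tag{S.1}$$

(c) Move linearly from $\pi$ to $\pi'$ with $B=0$. Then $|\dot\pi_j/\pi_j|\le2\epsilon$, and (S.1) gives
$$\dot\pi_j/\pi_j=a_j-\sum_{k\in I_i}(q_{jk}/\pi_j)a_k.$$
The stochastic matrix $(q_{jk}/\pi_j)_{j,k\in I_i}$ has entries at least $c\pi_k$. It therefore contracts the oscillation $\max a-\min a$ by a factor $1-c$. Hence $a$ has oscillation at most $4\epsilon/c$ on each domain, and $|\ell_j|\le4\epsilon/c$. By (S.1), $|\dot q_{jk}|\le(8\epsilon/c)q_{jk}$. ∎

### S2. Two variance inequalities

Let $E_j$ and $\operatorname{Var}_j$ refer to the law reweighted by $X_j/\pi_j$.

**Lemma S1.** *Consider one domain with variances at most $v$, and write $V=\operatorname{diag}(X)-XX^\top$. For every symmetric $B$ and every vector $b$,*
$$\min_aE(a-BX)^\top V(a-BX)\le\frac v{1+2v}E\operatorname{tr}(BVBV),\tag{S.2}$$
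$$\operatorname{Var}_j(b^\top X)\le\frac v{1+v}E_j(b^\top Vb).\tag{S.3}$$

*Proof.* We use Theorem 4 of Cordero-Erausquin (2019, arXiv numbering). Let $g$ be an integrable $C^2$ function on Euclidean space whose values are positive definite matrices. Suppose that
$$\Gamma(u):=-\sum_{j,k}u_k^\top g\,\partial_k(g^{-1}\partial_jg)\,u_j\ge0$$
at every point, for every matrix $u$ with columns $u_j$. Then every $C^1$ vector function $F\in L^2(g)$ satisfies
$$\min_a\int(F-a)^\top g(F-a)\le\int\sup_{\Gamma(u)\le1}\Big(\sum_ku_k^\top g\,\partial_kF\Big)^2.\tag{S.4}$$
The scalar case is the inequality of Brascamp and Lieb (1976).

By continuity, we may assume that the covariance is nonsingular. Work in orthonormal coordinates on $\mathbf1^\perp$, where $V\succ0$. Let $\gamma$ be the normal density there, and let $\Sigma$ be its covariance. Since $\operatorname{tr}(\Sigma V)\le v$, we have $\Sigma^{-1}\succeq V/v$. Take $g=\gamma V$.

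Fix a point, and let $\xi$ equal $e_j-X$ with probability $X_j$. The matrix $V$ and its first two derivatives are the second, third and fourth cumulants of $\xi$. With $\bar u=(u+u^\top)/2$, this gives
$$z:=\sum_j(\partial_jV)u_j=\operatorname{Cov}(\xi,\xi^\top u\xi),$$
$$\sum_{j,k}u_k^\top(\partial_{jk}V)u_j=\operatorname{Var}(\xi^\top u\xi)-2\operatorname{tr}(\bar uV\bar uV).$$
The values of $\xi$ are affinely independent. Thus $\xi^\top u\xi$ is an affine function of $\xi$, and its variance equals $z^\top V^{-1}z$. Consequently,
$$\begin{aligned}\Gamma(u)/\gamma&=z^\top V^{-1}z-\sum_{j,k}u_k^\top(\partial_{jk}V)u_j+\operatorname{tr}(u^\top Vu\Sigma^{-1})\\&=2\operatorname{tr}(\bar uV\bar uV)+\operatorname{tr}(u^\top Vu\Sigma^{-1})\\&\ge(2+1/v)\operatorname{tr}(\bar uV\bar uV).\end{aligned}$$
Let $F$ be the projection of $BX$ onto $\mathbf1^\perp$. The sum in (S.4) is then $\gamma\operatorname{tr}(\bar uVBV)$, and Cauchy–Schwarz gives (S.2).

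For (S.3), the Hessian of $-\log(X_j\gamma)$ is $V+\Sigma^{-1}\succeq(1+1/v)V$, and $\nabla(b^\top X)=Vb$. Apply the scalar inequality. ∎

### S3. Proof of Proposition 2

Move from $\Sigma'$ to $\Sigma$ linearly, keeping $\pi$ fixed. By integration, it suffices to prove (2.1) and (2.2) at each point of the path for $\dot H_{jk}=\dot q_{jk}/(\pi_j\pi_k)$. Adding domain constants to $\dot\mu$, we may assume $a^\top\pi^{(i)}=0$. Formula (S.1) gives
$$E_j\ell_j=0,\qquad E(V_ih_i)=0,\qquad\dot q_{jk}=E\{X_jX_k(\ell_j+\ell_k+\xi_j^\top B\xi_k)\}.\tag{S.5}$$

**Preliminary bounds.** Let $B_j$ be column $j$ of $B$. Put
$$|z|_i^2=\sum_{k\in I_i}\pi_kz_k^2,\qquad|B|_{ii'}^2=\sum_{j\in I_i}\pi_j|B_j|_{i'}^2.$$
Let $E_*$ denote expectation after reweighting by a normalized product of at most two coordinates of $X$. Proposition 1(a) and Jensen's inequality give
$$E_*\sum_{k\in I_i}X_kz_k^2\le C|z|_i^2,\qquad E_*\sum_{k\in I_{i'}}X_k(BX^{(i)})_k^2\le C|B|_{ii'}^2.\tag{S.6}$$
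We use these with the fact that $\sum_{k\in I_i}X_kz_k^2$ bounds both $z^\top V_iz$ and $(z^\top X^{(i)})^2$.

Next, $V_i=\frac12\sum_{j,k\in I_i}X_jX_k(e_j-e_k)(e_j-e_k)^\top$. Proposition 1(a) and the centering of $B$ therefore give
$$E_*(z^\top V_iz)\ge c|z|_i^2\ \text{ if }z^\top\pi^{(i)}=0,\qquad E\operatorname{tr}(BV_iBV_{i'})\ge c|B|_{ii'}^2.\tag{S.7}$$

By (S.5), $E(a^\top V_ia)=E(a^\top V_iBX^{(i)})$. Cauchy–Schwarz, (S.6) and (S.7) yield $|a|_i\le C|B|_{ii}$. Hence
$$E_*\sum_{k\in I_i}X_k(h_i)_k^2\le C|B|_{ii}^2.\tag{S.8}$$
For $j\in I_i$ we have $\ell_j=a_j-B_j^\top X^{(i)}-h_i^\top X^{(i)}$. The identity $E_j\ell_j=0$ bounds $a_j$, and it follows that
$$(E_*\ell_j^2)^{1/2}\le C(|B_j|_i+|B|_{ii}).\tag{S.9}$$

**The upper bound and level 5.** Let $j\in I_i$ and $k\in I_{i'}$, possibly with $i=i'$. Expanding $\xi_j^\top B\xi_k$ in (S.5) gives
$$\Big|\dot H_{jk}-\frac{q_{jk}}{\pi_j\pi_k}B_{jk}\Big|\le C\big(|B_j|_i+|B_j|_{i'}+|B_k|_i+|B_k|_{i'}+|B|_{ii}+|B|_{i'i'}+|B|_{ii'}\big).$$
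The ratio $q_{jk}/(\pi_j\pi_k)$ lies in $[c,C]$. Taking the $\tau$-norm proves (2.1) at all five levels. Multiplying by $|B_{jk}|$ proves (2.2) at level 5.

**Levels 1 and 3.** For $\tau=\pi^{(i)}\pi^{(i')\top}$, (S.5) gives
$$\langle B,\dot H\rangle_\tau=E\operatorname{tr}(BV_iBV_{i'})+E\{(BX^{(i')})^\top V_ih_i\}+E\{(BX^{(i)})^\top V_{i'}h_{i'}\}.$$
If $i\ne i'$, the last two terms are bounded in magnitude by $C\beta_1|B|_{ii'}$, by (S.6) and (S.8).

If $i=i'$, they sum to $-2E(h_i^\top V_ih_i)$ because $E(V_ih_i)=0$. This equation also says that $a$ attains the minimum in (S.2). The whole expression is therefore at least $(1+2v)^{-1}E\operatorname{tr}(BV_iBV_i)$. In both cases, (S.7) gives (2.2).

**Levels 2 and 4.** For $j\in I_i$ and $\tau=e_j\pi^{(i')\top}$,
$$\langle B,\dot H\rangle_\tau=E_j(B_j^\top V_{i'}B_j)+E_j\{B_j^\top V_{i'}(h_{i'}-BX^{(i)})\}+E_j(\ell_jB_j^\top X^{(i')}).$$
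The second term is bounded in magnitude by $C|B_j|_{i'}(|B|_{i'i'}+|B|_{ii'})\le C\beta_{l-1}|B_j|_{i'}$. If $i\ne i'$, the third is bounded in magnitude by $C\beta_2|B_j|_{i'}$, by (S.9).

If $i=i'$, the identity $E_j\ell_j=0$ shows that the third term equals
$$-\operatorname{Var}_j(B_j^\top X^{(i)})-\operatorname{Cov}_j(h_i^\top X^{(i)},B_j^\top X^{(i)}).$$
By (S.3) and (S.8), this is at least $-\frac v{1+v}E_j(B_j^\top V_iB_j)-C\beta_1|B_j|_i$. Again (S.7) gives (2.2). ∎

### S4. Proof of Theorem 1

**Moments.** For falling factorials, $z^2=(z)_2+z$ and $(z)_2^2=(z)_4+4(z)_3+2(z)_2$. The multinomial factorial moments, Proposition 1(a) and Condition 1 then give $ET_{jk}^2\le Cq_{jk}^2/\lambda^2$.

By Chebyshev's inequality, each group mean lies within $C\varepsilon_nq_{jk}$ of $q_{jk}$ with probability at least $3/4$. Hoeffding's inequality and a union bound give
$$\max_{j,k}|\hat q_{jk}/q_{jk}-1|\le C\varepsilon_n$$
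with probability at least $1-p^{-\theta}$. We work on this event, on which also $|\log(\hat\pi_j/\pi_j)|\le C\varepsilon_n$.

Let $\Sigma_*$ be the covariance of the variables $Y_j-\hat\pi^{(i)\top}Y$, $j\in I_i$. These variables generate the same compositions as $Y$. Moreover, $\Sigma_*\in\mathcal K(\hat\pi,4r)$ and $G\Sigma_*G=\Sigma_c$. Proposition 1 gives
$$|\hat q_{jk}-q_{jk}(\hat\pi,\Sigma_*)|\le C_0\varepsilon_n\hat\pi_j\hat\pi_k.$$
Take $\eta_1=2C_0$ and $\Lambda=16L^4$, with $L$ from Proposition 2 for $v=4r$. Apply that proposition to the current iterate $\Sigma$ and $\Sigma'=\Sigma_*$. Then $\|\widehat H-H\|_\tau\le\eta$ for every probe.

**Passing probes.** If no probe of level at most $l$ fails, then
$$\beta_l\le3L\Lambda^l\eta.\tag{S.10}$$
Indeed, by induction and (2.2), a probe of level $l$ has
$$\|B\|_\tau\le L(\|H\|_\tau+L\beta_{l-1})\le L(2\Lambda^l+3L^2\Lambda^{l-1})\eta\le3L\Lambda^l\eta.$$

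**Failing probes.** Let $\tau$ be the selected probe, of level $l$, and put $x=\|\widehat H\|_\tau$. Then $\eta\le x/\Lambda$, and (S.10) gives $\beta_{l-1}\le3Lx/\Lambda$. From (2.1), $\|B\|_\tau\ge x/(2L)$. From (2.2),
$$\langle B,\widehat H\rangle_\tau\ge\frac x{2L}\Big(\frac x{2L^2}-\frac{4L^2x}\Lambda\Big)\ge\frac{x^2}\Lambda.$$
Also $\|\tau\circ\widehat H\|_F\le x$, because $0\le\tau_{jk}\le1$. Projection is nonexpansive, so the update lowers $\|B\|_F^2$ by at least $x^2/\Lambda^2\ge\eta^2$.

Initially $\|B\|_F^2\le16r^2p^2$. There are thus at most $16r^2p^2/\eta^2\le Cnp^2$ updates. At termination, (S.10) gives $\|GBG\|_{\max}\le4\beta_5\le C\varepsilon_n$. ∎

### S5. Proof of Theorem 2

Write $P_W$ for the orthogonal projection onto a subspace $W$, and $P_S$ for the projection onto the coordinates in a set $S$. Since $P_{jj}\le1/p_d$,
$$\operatorname{tr}(PP_S)\le|S|/p_d.\tag{S.11}$$

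**Lemma S2.** *Let $P$ be any orthogonal projection, with range $\mathcal R$, and let $G=I-P$. Let $A,A',\Delta,D$ be symmetric, with the spectra of $A$ and $A'$ in $[1/r,r]$. Suppose that for some $t\ge0$,*
$$D=A\Delta A',\qquad A'-A=tD,\qquad GDG\Delta=0.$$
*Then the range $W$ of $\Delta$ satisfies $\operatorname{tr}(PP_W)\ge2\rho_*\dim W$.*

*Proof.* Compressing all matrices to $\mathcal R+W$ preserves the hypotheses. As $GDG$ vanishes on that space, we may assume $GDG=0$. Using also $D=A'\Delta A$, we find
$$A^{-1}DA^{-1}=\Delta+t\Delta A'\Delta,\qquad A'^{-1}DA'^{-1}=\Delta-t\Delta A\Delta.$$
So the quadratic form of $\Delta$ is nonpositive on $A\mathcal R^\perp+\ker\Delta$ and nonnegative on $A'\mathcal R^\perp+\ker\Delta$.

Taking codimensions, $\Delta$ has at most $\dim(A^{-1}\mathcal R\cap W)$ positive eigenvalues and at most $\dim(A'^{-1}\mathcal R\cap W)$ negative ones. One of these intersections, say the first, thus has dimension at least $\frac12\dim W$.

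Let $z=A^{-1}x$ with $x\in\mathcal R$. Since $(A^{-1}-r^{-1}I)(rI-A^{-1})\succeq0$, the usual proof of Kantorovich's inequality gives
$$2\|x\|\|z\|\le\|x\|^2+\|z\|^2\le(r+1/r)x^\top z\le(r+1/r)\|x\|\|Pz\|.$$
Hence $\|Pz\|^2\ge4\rho_*\|z\|^2$. Sum this over an orthonormal basis of the intersection. ∎

**Part (a).** Suppose that $\Omega\ne\Omega'$ have the same image. Apply the lemma with $A=\Omega^{-1}$, $A'=\Omega'^{-1}$, $\Delta=\Omega-\Omega'$ and $t=1$. Each column of $\Delta$ has at most $2s-1$ nonzero entries. Choosing a basis among the columns shows that $W$ is supported on at most $(2s-1)\dim W$ coordinates. By (S.11), $2\rho_*\le(2s-1)/p_d$, a contradiction.

**Part (b).** Suppose the claim fails along a sequence of pairs, with $d,r,\rho$ fixed and the other parameters arbitrary. Put
$$t=\|\Omega-\Omega'\|_F,\qquad\Delta=(\Omega-\Omega')/t,\qquad A=\Omega^{-1},\qquad A'=\Omega'^{-1}.$$
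Let $D=A\Delta A'$, $F=GDG$ and $K=D-F$. Then $\sqrt{sp}\|F\|_{\max}\to0$, $\operatorname{rank}K\le2d$ and $\|K\|_F\le r^2$. Column sparsity of $\Delta$ gives
$$\max\{\|F\Delta\|_F,\ |\langle F,\Delta\rangle|\}\le\sqrt{2sp}\,\|F\|_{\max}\to0.$$

We first show that $\Delta$ is nearly of bounded rank. Split it spectrally as $\Delta_1+\Delta_2$, where $\Delta_1$ keeps the $2d$ eigenvalues of largest magnitude. Since
$$r^{-1}\Delta^2\preceq\Delta A'\Delta=\Omega K\Delta+\Omega F\Delta,$$
we have $\|\Delta_2\|_2\to0$. Also $|\langle F,\Delta_1\rangle|\le\sqrt{2d}\|F\Delta\|_F\to0$, so $\langle F,\Delta_2\rangle\to0$. The matrix $K-A\Delta_1A'$ has bounded rank and norm. Therefore
$$r^{-2}\|\Delta_2\|_F^2\le\langle\Delta_2,A\Delta_2A'\rangle=\langle\Delta_2,F\rangle+\langle\Delta_2,K-A\Delta_1A'\rangle\to0.$$

Pass to a subsequence on which the retained eigenvalues converge, and move those with limit zero into $\Delta_2$. Then $\Delta_1$ has a fixed rank $k\ge1$, its nonzero eigenvalues stay away from zero, and $\|\Delta_2\|_F\to0$. The numbers $t$ are bounded because $t\|\Delta\|_2\le r$.

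Let $W$ be the range of $\Delta_1$ and $\mathcal R$ the range of $P$. Compress $P,P_W,A,A',\Delta_1,D$ to $\mathcal R+W$, which has dimension at most $3d$. In orthonormal coordinates, these compressions and $t$ converge along a further subsequence. The limits satisfy the hypotheses of Lemma S2, since $D-A\Delta_1A'\to0$ and $F\Delta_1\to0$. The limit of $P_W$ projects onto the range of the limit of $\Delta_1$. Thus
$$\lim\operatorname{tr}(PP_W)\ge2\rho_*k.$$

On the other hand, any matrix has $k$ columns whose span approximates it with squared Frobenius error at most $k+1$ times that of its best rank-$k$ approximation (Deshpande et al., 2006). Let $S$ be the union of the supports of such columns of $\Delta$. Then $|S|\le2sk$ and $\|(I-P_S)\Delta\|_F\to0$, so $\|(I-P_S)P_W\|_F\to0$. By (S.11),
$$\operatorname{tr}(PP_W)=\|PP_W\|_F^2\le\{\|PP_S\|_F+o(1)\}^2\le2\rho k+o(1).$$
This contradicts $\rho<\rho_*$.

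**Part (c).** We construct the matrices on the smallest domain and use the identity elsewhere. Choose an odd $a$ and an even $b$ with $4\rho_*<a/b<\min(1,4\rho)$. Let $\vartheta\in(0,\pi/2)$ satisfy $\cos^2\vartheta=a/b$.

In $\mathbb R^b$, the indicator $u$ of the first $a$ coordinates makes angle $\vartheta$ with $\mathbf1$. In the orthonormal basis obtained from $(\mathbf1,u)$ by Gram–Schmidt, define the operator
$$\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&(1+\sin^2\vartheta)/\cos\vartheta\end{pmatrix},$$
and extend it by the identity. It maps $\mathbf1$ to $\omega u$, where $\omega=1/\cos\vartheta\in(1,r)$. The displayed matrix has determinant $1$ and trace $2\omega<r+1/r$, so its spectrum lies in $(1/r,r)$.

Let $\Omega_*$ be block diagonal, with $k$ copies of this operator and diagonal entries $\omega$ on the remaining coordinates. Since $b-a$ is odd, we can choose $k$ between $\lfloor p_d/b\rfloor-3$ and $\lfloor p_d/b\rfloor$ so that $p_d-k(b-a)=4h$ for an integer $h$. Then $\Omega_*\mathbf1=\omega\mathbf1_S$ for a set $S$ of size $4h\le p_da/b+4b$.

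Split $S$ into four sets of size $h$, with unit-norm indicator vectors $z_1,\dots,z_4$. Define
$$\Omega=\Omega_*+\epsilon(z_1z_1^\top+z_2z_2^\top-z_3z_3^\top-z_4z_4^\top),$$
$$\Omega'=\Omega_*-\epsilon(z_1z_2^\top+z_2z_1^\top-z_3z_4^\top-z_4z_3^\top).$$
For a small $\epsilon=\epsilon(r,\rho)>0$, both spectra lie in $[1/r,r]$. For large $p_d$, each column has at most $h+b\le\rho p_d$ nonzero entries, and the two graphs differ.

With $x=z_1+z_2$ and $y=z_3+z_4$, we have $\Omega-\Omega'=\epsilon(xx^\top-yy^\top)$, of spectral norm $2\epsilon$. Moreover,
$$\Omega\mathbf1=\sqrt h\{(\omega+\epsilon)x+(\omega-\epsilon)y\},\qquad\Omega'\mathbf1=\sqrt h\{(\omega-\epsilon)x+(\omega+\epsilon)y\}.$$
Both vectors have sum $4h\omega$. It follows that $\Omega-\Omega\mathbf1\mathbf1^\top\Omega/(\mathbf1^\top\Omega\mathbf1)$ is unchanged when $\Omega$ is replaced by $\Omega'$. This matrix is the Moore–Penrose inverse of $G\Omega^{-1}G$ (Zhang, Wang and Lin, 2025, Theorem 1), which proves the claim. ∎

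### S6. Proofs of Theorem 3 and Corollary 1

Work on the event of Theorem 1. Since $\Omega_0$ is feasible in (2.3),
$$\|G(\widetilde\Omega^{-1}-\Sigma_0)G\|_{\max}\le C\varepsilon_n.\tag{S.12}$$
Theorem 2(b) now proves Theorem 3(a).

**Theorem 3(b).** Put $\Delta=\Omega^k-\Omega_0$, $D=\Sigma_0-(\Omega^k)^{-1}$, $x_k=\|\Theta^k-\Omega_0\|_F$ and $y=\|\Theta^k-\Omega^k\|_F$. The projection property and the column sparsity of $\Theta^k-\Omega_0$ give
$$\|\Delta\|_F^2+y^2\le x_k^2,\qquad\|P\Delta\|_F\le y+(2s'/p_d)^{1/2}x_k.$$
Since $D=\Sigma_0\Delta(\Omega^k)^{-1}$, we have $\langle\Delta,D\rangle\ge r^{-2}\|\Delta\|_F^2$ and $\|D\|_F\le r^2\|\Delta\|_F$. Together with $\|\Delta-G\Delta G\|_F\le\sqrt2\|P\Delta\|_F$, these imply
$$\langle\Delta,GDG\rangle\ge\tfrac12r^{-2}\|\Delta\|_F^2-r^6\|P\Delta\|_F^2.$$
Hence
$$\Big\|\Delta-\frac{GDG}{8r^6}\Big\|_F^2\le(1-\kappa)\|\Delta\|_F^2+\tfrac14\|P\Delta\|_F^2\le\Big(1-\kappa+\frac{s'}{p_d}\Big)x_k^2\le\Big(1-\frac\kappa2\Big)x_k^2.$$

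Let $z$ be a column of the matrix thresholded in (2.4), with retained set $S_1$. Let $u$ be the corresponding column of $\Omega_0$, with support $S_0$. The retained entries are the largest, so
$$\|z_{S_0\setminus S_1}\|^2\le\frac s{s'-s}\|(z-u)_{S_1\setminus S_0}\|^2.$$
Thus $\|z_{S_1}-u\|\le(1+\kappa/8)\|(z-u)_{S_0\cup S_1}\|$. Summing squares over columns gives
$$x_{k+1}\le(1+\kappa/8)\{(1-\kappa/4)x_k+C\sqrt{2s'p}\,\varepsilon_n\}\le(1-\kappa/8)x_k+C\sqrt{sp}\,\varepsilon_n.$$
As $x_0\le r\sqrt p$, we obtain $\|\Omega^k-\Omega_0\|_F\le x_k\le C\sqrt{sp}\,\varepsilon_n$ for $k\ge(4/\kappa)\log n$. ∎

**Corollary 1.** Put $\Delta=\widetilde\Omega-\Omega_0$ and $D=\Sigma_0-\widetilde\Omega^{-1}$, so that $\Sigma_0\Delta=D\widetilde\Omega$. Each column $z$ of $\Delta$ satisfies
$$\|z\|_1^2/(2sr)\le z^\top\Sigma_0z\le\|z\|_1M\|D\|_{\max}.$$
Hence $\|\Delta\|_1\le2srM\|D\|_{\max}$ and $\|D\|_2\le2sr^3M\|D\|_{\max}$. From $D=GDG+PD+GDP$ and (S.12),
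$$\|D\|_{\max}\le C\varepsilon_n+2\|D\|_2/\sqrt{p_d}\le C\varepsilon_n+\tfrac12\|D\|_{\max}.$$
So $\|D\|_{\max}\le C\varepsilon_n$, which gives the $\ell_1$ bound. The identity $\Delta=\Omega_0D\widetilde\Omega$ gives the entrywise bound, and sign recovery follows. ∎

### S7. Proof of Theorem 4

**The prior.** Remove one taxon from each domain and call the remaining set $J$, so that $|J|\ge p/2$. Set $w_j=\lambda/N_i$ on $J\cap I_i$, and give the rest of each domain's mass to its removed taxon. For every covariance matrix below, take $\mu_j=\log w_j-\sigma_{jj}/2$. Then Condition 1 holds.

Let $m=\min(s-1,\lfloor p/90\rfloor)$ and $K=\lfloor p/(6m)\rfloor\ge15$. Then $m\ge cs$, $Km\ge cp$ and $\log(K+1)\ge c\log(ep/s)$. Choose disjoint subsets of $J$, namely $S_1,\dots,S_m$ of size $K$ and $T_1,\dots,T_m$ of size $2K$.

Independently for each $(a,b)$, draw a uniform injection $f_{ab}:S_a\to T_b$, and join each $j\in S_a$ to $f_{ab}(j)$. Let $A$ be the adjacency matrix, and set
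$$\Omega_0=I+\delta A,\qquad\delta=c_1\delta_n,$$
where $c_1\le\min(1/16,1-1/r)$ is small. All degrees are at most $m$. Therefore $\Omega_0\in\mathcal U(s,r)$ and $\|\Omega_0\|_1\le2$.

**Information about one edge.** Let $\Sigma^1$ be the covariance for such a graph, and let $\Sigma^0$ be the covariance after deleting one edge. Then $B=\Sigma^1-\Sigma^0$ is supported on $J\times J$, and $\|B\|_F\le2\delta\le2c_1$.

Let $\gamma_t$ be the normal density with covariance $\Sigma^0+tB$ and the mean prescribed above. Whitening $\gamma_0$ and diagonalizing gives
$$E_0(\gamma_t/\gamma_0)^4\le\exp(C\|B\|_F^2)\le C\qquad(0\le t\le1)$$
for small $c_1$.

Reveal the ordered list $z=(j_u)$ of all reads in a sample. Its conditional probability is $f_z=\prod_uX_{j_u}$, and its probability is $p_t(z)=\int f_z\gamma_t$. Along this path the vector $a$ in (S.1) vanishes. Thus $\dot p_t(z)=\int f_zg_z\gamma_t$, where
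$$g_z=-\sum_u\xi_{j_u}^\top BX^{(i_u)}+\sum_{u<u'}\xi_{j_u}^\top B\xi_{j_{u'}}$$
and $i_u$ is the domain of read $u$.

Given $Y$, the vectors $\xi_{j_u}$ are independent and centered, with covariances $V_{i_u}\preceq\operatorname{diag}(X^{(i_u)})$. The terms of $g_z$ are therefore orthogonal, and
$$\sum_zf_zg_z^2\le\sum_{i,i'}N_iN_{i'}\sum_{j\in I_i,\,k\in I_{i'}}X_jX_kB_{jk}^2.$$
By Cauchy–Schwarz,
$$\chi^2(p_1\|p_0)\le\int_0^1\sum_z\frac{\dot p_t(z)^2}{p_0(z)}\,dt\le\sup_tE_0\Big\{\Big(\frac{\gamma_t}{\gamma_0}\Big)^2\sum_zf_zg_z^2\Big\}.$$
Proposition 1(a) gives $(E_0X_j^2X_k^2)^{1/2}\le Cw_jw_k$, and $N_iw_j=\lambda$ on $J$. A second use of Cauchy–Schwarz yields
$$\chi^2(p_1\|p_0)\le C\lambda^2\delta^2.\tag{S.13}$$

**Reduction to testing.** Fix $j\in S_a$ and $b$, and condition on all edges except $\{j,f_{ab}(j)\}$. Its endpoint is then uniform on $K+1$ positions. Compare each of these models with the model lacking the edge. By (S.13), the Kullback–Leibler divergence for $n$ samples is at most
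$$Cn\lambda^2\delta^2\le\tfrac14\log(K+1)$$
for small $c_1$. By Fano's inequality, every guess of the endpoint is wrong with probability at least $1-\frac14-\log2/\log16=\frac12$.

Guess the endpoint by maximizing $\widehat\Omega_{jk}$ over $k\in T_b$. A wrong guess forces an error of at least $\delta/2$ somewhere in $\{j\}\times T_b$. There are $Km^2\ge csp$ such sets of entries, and they are disjoint. The fraction of them containing such an error has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$.

On that event, at least $csp$ entries have error at least $\delta/2$. This implies all three bounds under the prior, and hence for at least one parameter in its support.

**The covariance bound.** For $s=2$ the graph is a matching. Direct inversion gives
$$\|I-\Sigma_0-\delta A\|_{\max}\le\delta/8,\qquad\|I-\Sigma_0\|_1\le16\delta/15.$$
Every symmetric $F$ satisfies $\|GFG-F\|_{\max}\le3\|F\|_1/p_d$. For $p_d\ge26$, it follows that $\|I+G-\Sigma_c-\Omega_0\|_{\max}\le\delta/4$. Applying the preceding argument to $\widehat\Omega=I+G-\widehat\Sigma_c$ gives $\|\widehat\Sigma_c-\Sigma_c\|_{\max}\ge\delta/4\ge c\varepsilon_n$ with probability at least $1/3$. ∎
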